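# When the Pool Waits: Learning to Price against Strategic Customers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the pool model of dynamic pricing, $n$ unit-demand customers check a posted price at Poisson times and leave once they buy. The model was introduced for customers who take the first acceptable price. We let them **wait strategically**: they know the seller's policy, do not discount the future, and may hold arbitrary beliefs about demand and about one another. Valuations are i.i.d. from an arbitrary unknown distribution on $[0,1]$. Monitoring rates are i.i.d., bounded by a known constant, and independent of valuations. Supply is unlimited and the seller can commit.

We show that the minimax regret is $n^{3/4}$ up to logarithmic factors. The benchmark is the best fixed price, which is optimal when demand is common knowledge. The lower bound holds whenever the rates are uniform on an interval, however short. Both bounds concern customers who see the price only at their own visits. If the price history is **public**, every policy with finitely many predetermined repricing times has linear regret under worst-case beliefs.

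## 1 Introduction

Consider a store that launches a jacket and does not know whether to charge 60 or 90 dollars. It tries 90 for a day and sells few. Perhaps few shoppers value the jacket that highly. Or perhaps they recognized an experiment and are waiting for the price to fall. These explanations call for opposite decisions, and the sales figures do not tell them apart.

The pool model of [Cui et al., 2023] is a natural place to study this problem, because the same customers stay in the market all season. Its authors assume that customers are myopic, and their learning policy begins by walking down the price ladder. A customer who knows this has reason to sit out the high prices. Her decision then reflects both her valuation and her forecast of what the seller will learn. The seller observes neither.

We ask whether posted prices can learn demand from such customers, and at what cost. The answer turns on intermittent monitoring. A customer who has just seen a price cannot tell whether it has been up for a minute or for a week. A seller who occasionally makes a price permanent can therefore make a short experiment look permanent too.

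### 1.1 Our contribution

Throughout, the seller commits to a policy, and monitoring rates are bounded and independent of valuations.

1. **Learning under Arbitrary Beliefs.** We give a policy with regret $O(n^{3/4}\log^{5/4}n)$; see Theorem 4.1. It posts one price for everyone, observes only sales, and knows neither the valuation distribution nor the rate distribution. The guarantee holds whenever each decision is optimal under some belief about the other customers.

2. **Optimality.** Every policy has regret $\Omega(n^{3/4})$; see Theorem 5.1.

   a) **Equilibrium behavior.** The customers in the construction share the correct prior over demand and best respond to one another. They do not treat their own valuations as evidence about demand.

   b) **Scope.** The rates are uniform on an arbitrary fixed interval, which the seller may know. For exactly identical rates our upper bound applies, but we do not determine the optimal exponent.

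3. **Private Monitoring Is Necessary.** If customers see all past prices, every policy with finitely many predetermined repricing times has regret $\Omega(n)$, even with identical known rates; see Theorem 6.1. This result uses worst-case beliefs and is not an equilibrium statement.

### 1.2 Related Work

**The pool model.** The preliminary version of [Cui et al., 2023], *From Stream to Pool: Dynamic Pricing Beyond i.i.d. Arrivals*, is our starting point. The later version proves regret $\tilde O(k^{2/3}n^{2/3})$ for $k$ prices and myopic customers. Its benchmark is the best markdown schedule, so those bounds and ours concern different problems.

**Learning with forward-looking customers.** [Aviv et al., 2019] show that strategic waiting can undo the benefit of demand learning. The closest guarantees we know are those of [Birge et al., 2025], who design near-optimal markdown policies when forward-looking behavior is part of an unknown demand model. Our guarantee instead covers all best responses to the policy itself. [Gershkov et al., 2018] study Bayesian learning of an arrival process, and [Segal, 2003] learns demand from bids. In online learning, positive results typically rely on discounting [Amin et al., 2013] or on bounded patience windows [Koren et al., 2017, Mashiah et al., 2023]. Our customers can wait all season.

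**Hidden exploration.** Concealing rare experiments among actions that agents trust is the central idea of incentivized exploration [Kremer et al., 2014, Mansour et al., 2020]. We combine it with successive elimination [Even-Dar et al., 2006]. Since beliefs here are arbitrary, the cover must come from the seller's own randomization. [Moon et al., 2018] use random markdowns against intermittent monitoring for price discrimination.

**Lower bounds.** Our instances hide a small peak in a flat revenue curve, as in [Kleinberg and Leighton, 2003], where the resulting exponent is $2/3$. The exponent $3/4$ also arises when prices must be monotone and revenue is unimodal [Chen, 2021, Jia et al., 2021]. Our seller may move prices freely.

## 2 Formulation

A seller has unlimited supply over the horizon $[0,1]$. Each of $n\ge2$ customers privately knows her valuation $v\sim F$ on $[0,1]$ and her monitoring rate $\lambda\sim G$ on $(0,\Lambda]$. All draws are independent. She visits at the times of an independent rate-$\lambda$ Poisson process. At each visit she sees the current price $p$ and either waits, or buys and leaves with surplus $v-p$. Never buying yields zero.

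The seller knows $n$ and $\Lambda$ and observes only the times of sales. Write
$$D(p)=\Pr(v\ge p),\qquad r(p)=pD(p),\qquad r^*=\max_p r(p),$$
$$h(t)=\mathbb E[\lambda e^{-\lambda t}],\qquad q=\int_0^1h(t)\,dt .$$
Thus $h$ is the density of the first visit and $q$ is the probability of at least one visit. We have $h\le\Lambda$, $|h'|\le\Lambda^2$, and $h(t)\le e^\Lambda h(t')$ for all $t,t'\in[0,1]$.

### 2.1 Policies, Customers, and Benchmark

The seller publicly commits to a *policy*. This sets the price $P_t\in[0,1]$ as a measurable function of $t$, a private random seed, and the sale times before $t$. Prices are rational numbers, so conditioning on observed prices is elementary.

At her $m$-th visit, a customer's *observation* is $O=((t_1,p_1),\dots,(t_m,p_m))$. A *strategy* measurably maps $(v,\lambda,O)$ to a probability of buying. Until she buys, she faces the prices generated by the other $n-1$ customers alone. We call this the *reduced market*. It is independent of her valuation, rate and visits.

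A *conjecture* is any joint distribution of the other customers' valuations, rates and strategies, independent of the seed. Together with the policy, it gives a law $Q$ for the price path of the reduced market. It is *consistent* with $O$ if $Q(P_{t_1}=p_1,\dots,P_{t_m}=p_m)>0$.

For consistent $Q$, let $W_Q(v,\lambda,O)$ be the supremum of her conditional expected surplus if she waits now, over all ways of acting at later visits. Buying is optimal under $Q$ if $v-p_m\ge W_Q$. Waiting is optimal if $v-p_m\le W_Q$.

**Definition 2.1** (Rational Profile). A strategy profile is *rational* if, almost surely, each decision taken is optimal under some conjecture consistent with the customer's observation.

Conjectures may differ across customers and visits. The definition includes every Bayesian equilibrium whose prior gives the true instance positive probability.

**Definition 2.2** (Worst-Case Regret). Let $\mathrm{OPT}=nqr^*$. For a policy $\pi$,
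$$\mathrm{Regret}(\pi)=\sup\big(\mathrm{OPT}-\mathbb E[\text{revenue}]\big),$$
where the supremum is over $F$, $G$ and rational profiles.

## 3 Preliminaries

### 3.1 The Value of Waiting

Fix a consistent pair $Q,O$ with current time $t$, and write $W(v,\lambda)=W_Q(v,\lambda,O)$.

**Lemma 3.1** (Dependence on the Valuation). *We have $W(0,\lambda)=0$ and, for $v\le v'$,*
$$0\le W(v',\lambda)-W(v,\lambda)\le(1-e^{-\Lambda})(v'-v).$$

*Proof.* The first claim holds because prices are nonnegative. Each continuation strategy has a payoff that is affine in $v$, with slope equal to its purchase probability. This is at most the probability of another visit. □

The next lemma says that more frequent visitors gain strictly more from waiting, whatever the seller does.

**Lemma 3.2** (Dependence on the Rate). *For $\lambda<\lambda'\le\Lambda$,*
$$W(v,\lambda')\ge\Big(1+\frac{\lambda'-\lambda}{\Lambda e^{\Lambda}}\Big)W(v,\lambda).$$

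*Proof.* For $s\ge t$, let $w(s)$ be the optimal value, given $O$, when the customer has rate-$\lambda$ visits only after time $s$. Let $g(s)$ be the optimal value when she also has a visit at $s$. Conditioning on the first visit gives
$$w(s)=\int_s^1\lambda e^{-\lambda(u-s)}g(u)\,du .$$
So $w$ is absolutely continuous, $w(1)=0$, and $g=w-w'/\lambda$ almost everywhere. Also $w'\le0$, since she may ignore visits.

A customer of rate $\lambda'$ can use her next visit and then thin her later visits to rate $\lambda$. Integrating by parts,
$$W(v,\lambda')\ge\int_t^1\lambda'e^{-\lambda'(s-t)}g(s)\,ds=w(t)+\Big(\frac{\lambda'}\lambda-1\Big)\int_t^1e^{-\lambda'(s-t)}(-w'(s))\,ds .$$
The last integral is at least $e^{-\Lambda}w(t)$, and $w(t)=W(v,\lambda)$. □

### 3.2 Known Demand

We justify the benchmark by the envelope argument of [Myerson, 1981]; see also [Stokey, 1979].

**Lemma 3.3** (Payment Bound). *Suppose a customer faces a price path with law $Q$ and, for each valuation, maximizes her expected surplus against $Q$. Then her expected payment is at most $\int r\,d\xi$, for a measure $\xi$ on $[0,1]$ with*
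$$\xi([0,a])\le\Pr(\text{some visit finds a price}\le a)\le q\quad\text{for all }a.$$

*Proof.* Her optimal surplus $U(v)$, averaged over her rate, is convex and nondecreasing on $[0,\infty)$ with $U(0)=0$. Let $\xi([0,v])=U'_+(v)$. The purchase probability of an optimal strategy is a subgradient of $U$. So her expected payment at valuation $v$ is at most
$$vU'_+(v)-U(v)=\int_{[0,v]}\theta\,d\xi(\theta).$$
Averaging over $v\sim F$ gives $\int r\,d\xi$.

For $v>a$ we have $U(v)-U(a)\le(v-a)\Pr(\text{some visit finds a price}\le v)$. Divide by $v-a$ and let $v\downarrow a$. □

Consequently, if customers know $(F,G)$ and play an equilibrium, no policy earns more than OPT, even one that knows $F$. Conversely, under a fixed price $p$, every rational customer with $v>p$ buys at her first visit. So fixed prices come arbitrarily close to OPT.

## 4 Adaptive Policy

In this section, constants depend only on $\Lambda$.

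**Theorem 4.1** (Upper Bound). *There is a policy $\pi$, depending only on $n$ and $\Lambda$, with $\mathrm{Regret}(\pi)=O(n^{3/4}\log^{5/4}n)$.*

The policy keeps a shrinking set of candidate prices. Most of the time it posts a *base* price just below all of them. The base price never falls, so waiting at it gains nothing. Candidates are tested in short, randomly timed *probes*. With some probability the seller instead *locks* a candidate for the rest of the season. Probes are so short that a first-time visitor who sees a candidate price is far more likely to be seeing a lock. As the candidates improve, locks become cheaper and can cover longer probes.

Let $K=2^M$ be the largest power of two with $K^4\le n/\ln n$. Since regret is at most $n$, we may assume $M\ge2$. Set $\gamma=1/K$, $x_j=j\gamma$ and $B=\lfloor e^\Lambda\rfloor+1$. For $m=1,\dots,M-1$, set
$$u_m=2^m\gamma,\qquad k_m=\frac{BK^2}{u_m},\qquad s_m=\frac{u_m}{2k_m}=\frac{4^m\gamma^4}{2B}.$$
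*Epoch* $m$ is the interval $(u_m,2u_m]$. It is cut into $2k_m$ slots of length $s_m$, numbered from 1. Let $C_1=C_0+2\Lambda$, with $C_0$ from Lemma 4.3.

**Algorithm 1: Lock-or-Probe Policy**

Draw the following independently for each epoch $m$. The offset $U_m$ is uniform on $\{0,\dots,k_m-1\}$. The index $J_m$ equals each $j\in\{1,\dots,K\}$ with probability $u_m/K$, and equals 0 otherwise.

Post price 0 on $[0,2\gamma]$ and set $A_1=\{1,\dots,K\}$. For $m=1,\dots,M-1$:

1. **Lock.** If $J_m\in A_m$, post $x_{J_m}$ until time 1 and stop.
2. **Probe.** Otherwise, for each $j\in A_m$, post $x_j$ in slot $U_m+j$ and record the sales $N_{m,j}$. In all other slots post the base price $x_{\ell-1}$, where $\ell=\min A_m$.
3. **Eliminate.** Let $\hat R_{m,j}=x_jN_{m,j}/(ns_m)$ and
$$A_{m+1}=\Big\{j\in A_m:\hat R_{m,j}\ge\max_{i\in A_m}\hat R_{m,i}-2C_12^{-m}\Big\}.$$

Call slots $U_m+1,\dots,U_m+K$ the $m$-th *sweep*. Its length is $Ks_m=u_m^2\gamma/(2B)$, so all sweeps together last at most $\gamma$.

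### 4.1 Incentives

**Lemma 4.2** (First Visits). *In a rational profile, almost surely no customer pays more than her valuation. Moreover, a customer whose first visit finds a price $p\le v-\gamma$ buys at that visit.*

*Proof.* The first claim holds because $W\ge0$. For the second, fix any conjecture consistent with a first observation $(t,p)$. We claim that
$$\Pr(\text{some later price is below }p\mid P_t=p)\le\gamma/B. \tag{1}$$

The initial price, base prices and locked prices are never undercut. So the event in (1) requires $t$ to lie in a probe of $p=x_j$, in the epoch $m$ containing $t$.

Let $\mathcal A$ be the event that no lock occurs before epoch $m$ and $j\in A_m$. Under any conjecture, $\mathcal A$ is independent of $(J_m,U_m)$. Hence the probability that $t$ lies in that probe is at most $\Pr(\mathcal A)/k_m$. The probability that $P_t=p$ is at least $\Pr(\mathcal A)u_m/K$, because of the lock. The ratio is at most $K/(k_mu_m)=\gamma/B$, which proves (1).

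She never returns with probability at least $e^{-\Lambda}$, independently of prices. Therefore
$$W\le(1-e^{-\Lambda})(v-p)+\gamma/B<v-p$$
when $v-p\ge\gamma$. □

The rest of the proof uses only these two properties, so it also applies if some customers are myopic. They hold in each reduced market, since that is the full market conditioned on one customer never visiting.

### 4.2 Estimation

Fix a customer and consider her reduced market. Let $h_m$ be the value of $h$ at the start of sweep $m$.

**Lemma 4.3** (Probe Accuracy). *There are a constant $C_0$ and an event $\mathcal E$ of probability at least $1-\gamma$ on which every probe that is run satisfies*
$$h_mx_jD(x_{j+1})-C_02^{-m}\le\hat R_{m,j}\le h_mx_jD(x_j)+C_02^{-m}.$$

*Proof.* Condition on all the offsets, and consider slot $U_m+j$ of epoch $m$. Define two counts.

- $N^-$ counts customers with $v\ge x_{j+1}$ whose first visit is in the slot.
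- $N^+$ counts customers who have $v\ge x_j$ and first visit in the slot, or who first visit during some sweep and visit again in the slot.

If the probe is run, Lemma 4.2 gives $N^-\le N_{m,j}$. Also $N_{m,j}\le N^+$. Indeed, a buyer in the probe has $v\ge x_j$. Had her first visit been outside all sweeps, it would have found a price at most $x_{j-1}$, and she would have bought then.

Both counts are binomial, and neither depends on strategies or on $C_1$. Within a sweep, $h$ varies by at most $\Lambda^2\gamma$. The probability of one visit in a sweep and another in the slot is at most $\Lambda^2\gamma s_m$. Thus
$$\mathbb EN^-\ge(n-1)s_m(h_m-\Lambda^2\gamma)D(x_{j+1}),\qquad \mathbb EN^+\le ns_m\big(h_mD(x_j)+2\Lambda^2\gamma\big).$$

Both means are $O(ns_m)$, and $ns_m\ge4^m\ln n/(2B)$. By Bernstein's inequality, with probability at least $1-2n^{-2}$ each count is within
$$O\big(\sqrt{ns_m\ln n}+\ln n\big)=O(2^{-m}ns_m)$$
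of its mean. Take a union bound over at most $2MK$ counts, and use $1/n\le\gamma\le2^{-m}$. □

**Lemma 4.4** (Surviving Prices). *Let $C_2=8e^\Lambda C_1$. On $\mathcal E$, for every epoch $m$ reached, every $j\in A_m$ and every $t$,*
$$h(t)\,(r^*-r(x_j))\le C_22^{-m}.$$

*Proof.* The case $m=1$ holds because $h\le\Lambda$. Let $p^*$ maximize $r$, and let $j^*=\max\{1,\lfloor Kp^*\rfloor-1\}$. Then $x_{j^*}D(x_{j^*+1})\ge r^*-2\gamma$.

If $j^*\in A_m$, Lemma 4.3 gives $\hat R_{m,j^*}\ge h_mr^*-C_12^{-m}$, while every estimate is at most $h_mr^*+C_12^{-m}$. So $j^*$ is never eliminated. Any $j\in A_{m+1}$ therefore has
$$h_mr(x_j)\ge\hat R_{m,j}-C_12^{-m}\ge\hat R_{m,j^*}-3C_12^{-m}\ge h_mr^*-4C_12^{-m}.$$
Now use $h(t)\le e^\Lambda h_m$. □

### 4.3 Regret

*Proof of Theorem 4.1.* Count only what the fixed customer pays at her first visit. By Lemma 4.2 and her independence from the reduced market, her expected payment falls short of $qr^*$ by at most
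$$\mathbb E\int_0^1h(t)\big(r^*-P_tD(P_t+\gamma)\big)\,dt .$$
The integrand lies in $[0,\Lambda]$. The initial interval, the sweeps and the complement of $\mathcal E$ contribute at most $4\Lambda\gamma$. Two contributions remain on $\mathcal E$.

*Base prices.* We have $x_{\ell-1}D(x_\ell)\ge r(x_\ell)-\gamma$. By Lemma 4.4, epoch $m$ contributes at most
$$u_m(C_22^{-m}+\Lambda\gamma)\le(C_2+\Lambda)\gamma .$$

*Locks.* A lock at $x_j$ in epoch $m$ has probability at most $u_m/K$. It loses at most $C_22^{-m}+\Lambda(D(x_j)-D(x_{j+1}))$ over the remaining horizon. The differences telescope when summed over $j$, so these locks also contribute at most $(C_2+\Lambda)\gamma$.

Summing over epochs and customers gives $O(nM\gamma)=O(n^{3/4}\log^{5/4}n)$. □

## 5 Lower Bound on Regret

Fix $0<\lambda_0<\Lambda$ and let $G$ be uniform on $[\lambda_0,\Lambda]$. In this section, $c,C>0$ depend only on $\lambda_0,\Lambda$ and may change between lines.

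**Theorem 5.1** (Lower Bound). *For each $n$ there is a prior on finitely many valuation distributions with the following property. For every policy $\pi$, even one that knows $G$ and the prior, there is a strategy $\sigma$ such that:*

1. *$\sigma$ is optimal for a customer who believes, whatever her own valuation, that the others' valuation distribution is drawn from the prior and that they use $\sigma$;*
2. *when everyone uses $\sigma$, the regret averaged over the prior is at least $cn^{3/4}$.*

*In particular, $\mathrm{Regret}(\pi)\ge cn^{3/4}$.*

The seller must either find a narrow peak among $K$ high prices or settle on a low price. While a return to the low price is likely, waiting is valuable. By Lemma 3.2, customers with different rates then use different purchase thresholds, and this blurs the peak. We show that the information per peak is of order at most $n/K^4$ while such a return remains likely.

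### 5.1 The Instances

Let $K$ be a large integer, chosen at the end. Set
$$\alpha=\frac{e^{-\Lambda}}4,\qquad\delta=\frac\alpha K,\qquad\varepsilon=\frac1{18K},\qquad\Delta=\alpha\varepsilon,\qquad v_j=2\alpha+j\delta\quad(0\le j\le K).$$
Let $F_0$ be supported on $\{\alpha,v_0,\dots,v_K,1\}$, with
$$D_0(\alpha)=1,\qquad D_0(v_j)=\frac{\alpha-\Delta}{v_j},\qquad D_0(1)=\frac\alpha2 .$$
Then $r_0^*=\alpha$, and $r_0(p)\le\alpha-\Delta$ for all $p>\alpha$.

For $1\le j\le K$, the mass at $v_{j-1}$ is $(\alpha-\Delta)\delta/(v_{j-1}v_j)\ge\varepsilon$. Obtain $F_j$ by moving mass $\varepsilon$ from $v_{j-1}$ to $v_j$. Then
$$r_j^*\ge\alpha-\Delta+\varepsilon v_j\ge\alpha+\Delta .$$

Let $\rho=h(1)/(6\Lambda)\le1/6$. The prior puts weight $1-\rho$ on $F_0$ and $\rho/K$ on each other $F_j$.

Fix a policy. When everyone uses $\sigma$, let $Q_j$ be the law of the reduced market under $F_j$, and let $\bar Q$ be the mixture of these laws under the prior. Denote the expectations by $\mathbb E_j$ and $\bar{\mathbb E}$.

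**Lemma 5.2** (Equilibrium). *Some strategy $\sigma$ is optimal against the law $\bar Q$ that it induces, for every valuation in the support of $F_0$ and almost every rate.*

*Proof.* We follow the compactness method of [Milgrom and Weber, 1985, Balder, 1988]. Call $z=(v,\lambda,O)$ a record. Let $\nu$ be the $\sigma$-finite measure on records given by $G$ in the rate, Lebesgue measure in the times, and counting measure in everything else.

Describe a strategy by the probability $\sigma(z)$ of buying at exactly the last visit of $O$ when shown those prices. The functions that arise are the nonnegative ones whose sum over the initial segments of any record is at most 1. They form a convex, weak* compact set $\Sigma\subset L^\infty(\nu)$.

Let $u(\sigma',\sigma)$ be the expected surplus of a customer with a uniformly random valuation in the support, who uses $\sigma'$ against the $\bar Q$ induced by $\sigma$.

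Fix the seed and all types and visit times. An outcome specifies the visit, if any, at which each customer buys, and it determines the price path. Its probability has one factor per customer. Each factor is a value of her strategy, or one minus a sum of such values. Expanding over outcomes gives at most $\prod_i(2m_i+1)$ terms, where $m_i$ counts the visits of customer $i$. This number has finite mean.

Visit times have densities and prices are countable. Hence $u$ is a finite sum, over sets of customers, of forms
$$\int\psi(z_1,\dots,z_l)\,\sigma_1(z_1)\cdots\sigma_l(z_l)\,d\nu^l,\qquad\psi\in L^1(\nu^l),\quad\sigma_i\in\{\sigma,\sigma'\}.$$
Approximating $\psi$ in $L^1$ by finite sums of product functions shows that $u$ is jointly weak* continuous on $\Sigma^2$. It is also affine in $\sigma'$.

The best-response correspondence on $\Sigma$ thus has nonempty convex values and a closed graph. Such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point [Glicksberg, 1952]. The objective separates across types, so this fixed point is the required strategy. □

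Fix this $\sigma$. Its decisions are almost surely optimal under $\bar Q$, since otherwise it could be improved. Each $Q_j$ is absolutely continuous with respect to $\bar Q$, so the profile is rational in every instance. Below, $W=W_{\bar Q}$ and we ignore null sets.

Let
$$Y_t=\int_t^1\mathbf 1(P_s\le\alpha)\,ds,\qquad Z=1-Y_0 .$$
These are the remaining time at low prices and the total time at high prices.

### 5.2 Waiting Blurs Demand

Consider an observation $O$ with current time $t$ and price $p$. Say that $O$ *splits* $j$ at rate $\lambda$ if
$$v_j-p-\delta\le W(v_j,\lambda,O)\le v_j-p. \tag{2}$$
If (2) fails, Lemma 3.1 shows that $v_{j-1}$ and $v_j$ have the same strictly optimal action. So customers with these two valuations, the same rate and the same visits act identically until the first split.

Let $\mu_j(O)$ be the $G$-measure of the rates satisfying (2), and let $y(O)=\bar{\mathbb E}[Y_t\mid O]$.

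**Lemma 5.3** (Blurring). *If $p\le\alpha$, then $\mu_j(O)\le C/K$. For any $p$,*
$$y(O)\sum_{j=1}^K\mu_j(O)^2\le C/K .$$

*Proof.* Put $b_j=v_j-p$. Suppose $b_j\ge2\delta$ and two rates $\lambda<\lambda'$ satisfy (2). Lemma 3.2 gives
$$\delta\ge\frac{\lambda'-\lambda}{\Lambda e^\Lambda}\cdot\frac{b_j}2 .$$
Together with $\mu_j\le1$, this shows that $\mu_j\le C\delta/(b_j+\delta)$ whenever $b_j\ge0$. If $p\le\alpha$, then $b_j\ge\alpha$, which proves the first claim.

A customer can wait and buy at her next visit if the price there is at most $\alpha$. Hence
$$W(v_j,\lambda,O)\ge\alpha\lambda_0e^{-\Lambda}y(O)=cy(O).$$
By (2), $\mu_j=0$ unless $b_j\ge cy(O)$. The $b_j$ are spaced $\delta$ apart, so
$$\sum_j\mu_j^2\le C\sum_{i\ge1}\frac{\delta^2}{(cy(O)+i\delta)^2}\le\frac{C\delta}{cy(O)+\delta}. \qquad\square$$

For a fixed price path, let $O_t$ be the observation made at time $t$ and at the points of an independent rate-$\Lambda$ Poisson process on $[0,t)$. Let $d_j(t)$ be the mean of $\mu_j(O_t)$ over these points.

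A rate-$\lambda$ process on $[0,t)$ has density at most $e^\Lambda$ relative to the rate-$\Lambda$ process. So, given the path,
$$\text{a customer's visits that split }j\text{ have expected rate at most }\Lambda e^\Lambda d_j(t). \tag{3}$$

We have $Q_0\le2\bar Q$. Apply Jensen's inequality, condition on $O_t$, and use Lemma 5.3. This gives, for every $t$,
$$\sum_j\mathbb E_0\big[Y_t\,d_j(t)^2\big]\le2\,\bar{\mathbb E}\Big[y(O_t)\sum_j\mu_j(O_t)^2\Big]\le\frac CK. \tag{4}$$

### 5.3 What the Seller Can Learn

**Lemma 5.4** (Time at High Prices). *For $K\ge C$ and every $\eta>0$,*
$$\frac1K\sum_{j=1}^K\mathbb E_jZ\le\mathbb E_0Z+\frac{Cn}{\eta K^4}+\sqrt\eta .$$

*Proof.* We first compare sales intensities. For a fixed price path, let $f_j(t)$ be the density of one customer's purchase time under $F_j$. Let $S_j(t)\ge e^{-\Lambda}$ be the probability that she has not bought before $t$. Both depend only on the path through $t$, and $f_j\le\Lambda$.

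Given the seed, the joint density of the purchase times is a product of one factor per customer, evaluated along the path those times generate. The factor is $f_j$ at her purchase time, or $S_j(1)$ if she never buys. Thus, given the seed and past sales, each remaining customer buys with intensity $\varphi_j(t)=f_j(t)/S_j(t)$.

Put $e_j(t)=d_j(t)+\int_0^td_j(s)\,ds\le2$. The distributions $F_j$ and $F_0$ differ by mass $\varepsilon$, and the customers moved behave identically until a split. By (3),
$$|f_j(t)-f_0(t)|+|S_j(t)-S_0(t)|\le C\varepsilon\,e_j(t).$$

There are two cases.

- If $P_t>3\alpha$, neither $v_{j-1}$ nor $v_j$ buys at $t$. So $f_j(t)=f_0(t)$.
- If $P_t\le3\alpha<e^{-\Lambda}$, a first-time visitor of valuation 1 buys, by Lemma 3.1. So $f_0(t)\ge\alpha h(1)/2$.

In both cases $|\varphi_j-\varphi_0|\le C\varepsilon e_j\varphi_0$.

We use the likelihood formula for point processes [Brémaud, 1981]. For total intensities $a_t$ and $a'_t$, the KL divergence between the laws stopped at $\tau$ is the expectation, under the first law, of
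$$\int_0^\tau\big(a_t\ln(a_t/a'_t)-a_t+a'_t\big)\,dt .$$
Let $\kappa_j(t)$ be this integrand for $Q_0$ against $Q_j$, with the seed included in the history. Since $z-1-\ln z\le(z-1)^2$ for $z\ge1/2$, we have $\kappa_j(t)\le Cn\varepsilon^2e_j(t)^2$ once $K\ge C$.

Because $Y_t$ is nonincreasing, Cauchy–Schwarz gives $\int_0^1Y_te_j^2\,dt\le4\int_0^1Y_td_j^2\,dt$. So (4) yields
$$\frac1K\sum_j\mathbb E_0\int_0^1Y_t\,\kappa_j(t)\,dt\le\frac{Cn}{K^4}. \tag{5}$$

Let $\tau_j$ be the first time that $\int_0^t\kappa_j$ reaches $\eta$, or 1 if it never does. By Pinsker's inequality, $Q_0$ and $Q_j$ stopped at $\tau_j$ are within $\sqrt\eta$ in total variation. The variable $Y_0-Y_{\tau_j}\in[0,1]$ is determined by time $\tau_j$. Hence
$$\mathbb E_jY_0\ge\mathbb E_j[Y_0-Y_{\tau_j}]\ge\mathbb E_0Y_0-\mathbb E_0Y_{\tau_j}-\sqrt\eta .$$
Finally, $\eta Y_{\tau_j}\le\int_0^1Y_t\kappa_j\,dt$, since $Y$ is nonincreasing and $Y_1=0$. Average over $j$ and apply (5). □

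### 5.4 Regret

*Proof of Theorem 5.1.* Let $\mathrm{pay}_j(v)$ be the expected payment of valuation $v$ against $Q_j$, and let $\overline{\mathrm{pay}}(v)$ be its average under the prior. The average revenue per customer is
$$\sum_vF_0(\{v\})\,\overline{\mathrm{pay}}(v)+\frac{\rho\varepsilon}K\sum_{j=1}^K\big(\mathrm{pay}_j(v_j)-\mathrm{pay}_j(v_{j-1})\big). \tag{6}$$

Apply Lemma 3.3 to the first sum, with $F_0$ and $\bar Q$. With probability $h(1)\bar{\mathbb E}Z$, the customer visits exactly once and finds a price above $\alpha$. So $\xi([0,\alpha])\le q-h(1)\bar{\mathbb E}Z$. Since $h(1)(1-\rho)\ge3\rho\Lambda$, the first sum is at most
$$(\alpha-\Delta)q+\Delta\,\xi([0,\alpha])\le\alpha q-3\rho\Lambda\Delta\,\mathbb E_0Z .$$

In the second sum, each difference is at most $3\alpha$ times the probability that some visit splits $j$. A visit at a price above $\alpha$ has probability at most $\Lambda\mathbb E_jZ$. A split at a price at most $\alpha$ has probability at most $C/K$, by (3) and Lemma 5.3. So the second term of (6) is at most
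$$3\rho\Delta\Big(\frac\Lambda K\sum_j\mathbb E_jZ+\frac CK\Big).$$

The average benchmark per customer is at least $q(\alpha+\rho\Delta)$. By Lemma 5.4, the average regret is therefore at least
$$n\rho\Delta\Big(q-\frac{Cn}{\eta K^4}-3\Lambda\sqrt\eta-\frac CK\Big).$$
Take $\sqrt\eta=q/(12\Lambda)$ and $K=\lceil C'n^{1/4}\rceil$ with $C'$ large enough. The bracket is then at least $q/2$. Since $\Delta=\alpha/(18K)$, the regret is at least $cn^{3/4}$. □

## 6 Public Price History

Now suppose that a visitor at time $t$ observes the whole price path on $[0,t]$, as she would with a price tracker. We consider policies that reprice only at finitely many predetermined times, which divide the horizon into *periods*. These times may be arbitrarily dense and may depend on $n$. Algorithm 1 has this form. A conjecture is consistent if it gives the observed path positive probability. Definitions 2.1 and 2.2 and Lemma 3.1 are otherwise unchanged.

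**Theorem 6.1** (Linear Regret). *Suppose the price history is public and all customers have the same known rate $\lambda$. Every policy with finitely many predetermined repricing times has worst-case regret at least $cn$, where $c>0$ depends only on $\lambda$.*

The idea is that two nearby valuations can behave identically as long as future prices may depend substantially on sales. Once they are forced apart, the seller can no longer use what they reveal.

*Proof.* Constants $C$ depend only on $\lambda$. For $a\in(0,1/4)$, put $L=(1-a)/2$ and $H=1-2a$. Let $F_1$ be uniform on $\{L,1\}$ and $F_0$ uniform on $\{L,H\}$. Then $r_1^*=1/2$ and $r_0^*=L$.

**The strategies.** The *patient rule* waits whenever waiting is optimal under some consistent conjecture, and otherwise buys. It is rational. By Lemma 3.1, higher valuations following it buy no later than lower ones. It is measurable because $W$ is nonincreasing in time within a period, so the times at which it waits form an interval.

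Call an observation with current price $p$ *separating* if every consistent conjecture has
$$W(1)<1-p\qquad\text{and}\qquad W(H)>H-p .$$
Let $\tau$ be the start of the first period containing a time with a separating observation, or 1 if there is none. A visitor can tell from the path whether $\tau$ has passed.

Valuations $L$ and 1 follow the patient rule. Valuation $H$ copies valuation 1 before $\tau$ and follows the patient rule afterwards.

Copying is rational. If valuation 1 waits, the same conjecture justifies waiting for $H$. If valuation 1 buys before $\tau$, the observation is not separating, so some conjecture justifies buying for $H$. In particular, $p\le H$ in that case.

Let $Q_0,Q_1$ be the laws of the two reduced markets. Customers behave identically in them before $\tau$, so these laws agree on the price path through the period that starts at $\tau$. Let $V$ be the total time with price at most $H$. In instance $i$, let $\eta_i$ be the regret per customer and $\beta_i$ the purchase probability of valuation $L$.

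**A bound on surplus.** When the patient rule buys, buying beats waiting under every consistent conjecture, including the true law. In particular, it is at least as good as imitating valuation $L$ from that visit on. Valuation $L$ has not bought earlier, and never pays more than $L$. Hence valuation 1 has expected surplus at least $(1-L)\beta_1$ in instance 1.

In instance 0, the same argument applies to valuation $H$ unless she buys before $\tau$. Such a purchase leaves her nonnegative surplus and has probability $\zeta\le\lambda\mathbb E_1V$. So her expected surplus is at least $(H-L)(\beta_0-\zeta)$.

**Instance 1.** Valuation 1 pays at most $q-(1-L)\beta_1$ in expectation, and valuation $L$ pays at most $L\beta_1$. Thus $2\eta_1\ge a\beta_1$.

By considering customers who visit exactly once, valuation 1 also pays at most $q-2a\lambda e^{-\lambda}\mathbb E_1V$. Thus $2\eta_1\ge2a\lambda e^{-\lambda}\mathbb E_1V-\beta_1$. Together these give
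$$\mathbb E_1V\le C\eta_1/a^2. \tag{7}$$

**Instance 0.** Since $2L-H=a$, the surplus bound gives
$$2\eta_0\ge2Lq-\big(Hq-(H-L)(\beta_0-\zeta)\big)-L\beta_0\ge a(q-\beta_0)-\zeta. \tag{8}$$

It remains to bound $\beta_0$. Let $Y_t$ now denote the time after $t$ with price at most $L$. On $\{\tau<1\}$, choose a separating observation $O$, at time $t$, in the period starting at $\tau$. Both $Q_0$ and $Q_1$ are consistent with it. Therefore
$$(1-L)\lambda e^{-\lambda}\,\mathbb E_0[Y_t\mid O]\le W_{Q_0}(1)<1-p<2a+W_{Q_1}(H)\le2a+\lambda\,\mathbb E_1[V\mid O].$$
On $\{\tau=1\}$, take $t=1$. The time before $t$ with price at most $L$ has the same law in both instances, and it is at most $V$. Taking expectations,
$$\beta_0\le\lambda\mathbb E_0Y_0\le C(a+\mathbb E_1V).$$

Fix $a$ so small that $Ca\le q/2$. By (7) and (8),
$$2\eta_0\ge aq/2-C\eta_1/a^2 .$$
So $\max\{\eta_0,\eta_1\}$ is at least a positive constant depending only on $\lambda$. □
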